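# Support Vector Machines in Any Dimension: The Exact Generalization Error and Its Sharp Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limit distribution and all limiting moments of the generalization error of the support vector machine in any fixed dimension $d$, for general input densities that meet along the target hyperplane. With $t$ samples per class the mean error is $(C+o(1))/t$, and an identity for $C$ in terms of the Lagrange multipliers gives $1/4\le C\le(2d-1)/4$. For $d=1$ this is Feng's value $1/4$. For $d\ge2$ the constants that occur are exactly the points of the open interval.

## 1 Introduction

What is the generalization error of a support vector machine (SVM), including its constant? Feng [5] answered this question for uniform inputs on a line: after $t$ samples from each class the mean error is $1/(4t)$ to leading order. He asked whether the constant is independent of the input distribution, and what happens in higher dimensions. The exact calculations of Feng and Williams [6] and of Ikeda and Aoishi [8] also concern one-dimensional inputs. In dimension $d$, with $n$ samples, the leave-one-out argument bounds the mean by $(d+1)/(n+1)$ [15], and high-probability bounds are known that are optimal up to constant factors [1, 7]. Exact errors are available for special input models when $d$ grows in proportion to $n$ [3, 4, 9]. To our knowledge, the constant has not been determined in any fixed dimension $d\ge2$.

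Here both questions are answered, for all densities satisfying two conditions stated in the next section. Firstly, we obtain the limit law and all moments of the error in every dimension (Theorem 1). Secondly, we prove that

$$\frac14\le\lim_{t\to\infty}t\langle\epsilon(t)\rangle\le\frac{2d-1}{4},$$

and that for $d\ge2$ precisely the values strictly between the two bounds occur (Theorems 2 and 5). The constant is therefore universal if and only if $d=1$. Thirdly, for symmetric inputs we show that the constant must grow linearly in $d$, and we evaluate it in closed form for the planar version of Feng's model (Theorems 3 and 4). Finally, we find the sharp range for the non-symmetric SVM (Theorem 6).

The two extreme values of the one-dimensional theory are replaced by a linear programme with Poisson constraints. Limits of this kind were developed for regression by Smith [14] and Knight [10]. The main new step is Lemma 3, which turns the mean error into a weighted count of support vectors.

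## 2 Models

Choose orthonormal coordinates $(u,z)\in\mathbb R^{d-1}\times\mathbb R$ in which the target function is $\mathrm{sign}(z)$. A point of class $\sigma\in\{+,-\}$ is written $(u,\sigma r)$, and $r>0$ is called its *depth*. Class $\sigma$ has density $f_\sigma(u,r)$. We assume the following throughout.

**(H1)** There is a function $F$ with $\int(1+|u|)F(u)\,du<\infty$ and $f_\sigma(u,r)\le F(u)$. For almost every $u$, the limit $g_\sigma(u)=\lim_{r\downarrow0}f_\sigma(u,r)$ exists.

**(H2)** The convex hulls of the supports of the measures $g_+(u)du$ and $g_-(u)du$ have a common interior point.

For $d=1$ the variable $u$ is absent and (H2) means $g_\pm>0$. The conditions hold, for example, for a non-degenerate Gaussian distribution cut by any hyperplane, and for the uniform distribution on a convex body cut through its interior.

The machine receives $t$ independent samples from each class. The SVM finds the widest slab separating the two classes and outputs its middle hyperplane. More generally, for $\rho_\pm>0$ with $\rho_++\rho_-=1$, the *machine with ratio $\rho$* outputs the parallel hyperplane inside this slab whose distance from the face of class $\sigma$ is $\rho_\sigma$ times the width. The SVM has $\rho_\pm=1/2$.

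As in [5], a test point comes from either class with probability $1/2$. The generalization error $\epsilon(t)$ is the conditional probability, given the samples, that it is misclassified. We write $\langle\cdot\rangle$ for expectation, $I$ for an indicator, and $x^+=\max(x,0)$.

To a point of class $+$ attach the vector $v=(1,0,u)\in\mathbb R^{d+1}$, and to a point of class $-$ the vector $v=(0,1,-u)$. Let $\mu$ be the sum of the images of $g_+du$ and $g_-du$ under these two maps. For $\theta=(a_+,a_-,b)\in\mathbb R^{d+1}$ put

$$G(\theta)=a_++a_-=\theta\cdot c,\qquad c=(1,1,0).$$

When $G(\theta)>0$, the parameter $\theta$ describes the slab

$$-a_-+b\cdot u<tz<a_++b\cdot u. \tag{1}$$

A point lies on its own side of this slab when $tr\ge\theta\cdot v$. It is misclassified when $tr<\theta\cdot v-\rho_\sigma G(\theta)$. This leads us to define

$$V(\theta)=\int(\theta\cdot v)^+\mu(dv),\qquad R(\theta)=\int\big(\theta\cdot v-\rho_\sigma G(\theta)\big)^+\mu(dv),$$

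where $\sigma$ is the class of $v$.

## 3 Generalization Error: General Cases

We first study the limiting problem. Call a finite measure $\mu$ on vectors of the above form *admissible* if

- (a) $\int|v|\,d\mu<\infty$;
- (b) $V(\theta)>0$ whenever $\theta\ne0$ and $G(\theta)\ge0$;
- (c) $c\notin\mathrm{span}(v_1,\dots,v_d)$ for $\mu^d$-almost every $(v_1,\dots,v_d)$.

The measure of Section 2 is admissible. Property (a) follows from (H1). If $V(\theta)=0$, then by (H2) both $a_++b\cdot u\le0$ and $a_--b\cdot u\le0$ on a nonempty open set. If their sum $G(\theta)$ is nonnegative, both vanish there and $\theta=0$, which proves (b). Finally, a relation $c=\sum_{i=1}^d\alpha_iv_i$ gives a nontrivial affine dependence, with coefficients $\sigma_i\alpha_i$, among $d$ points of $\mathbb R^{d-1}$. Such configurations have Lebesgue measure zero, which proves (c).

Let $\Pi$ be a Poisson process of points $(v,r)$, $r>0$, with intensity $\mu(dv)\,dr$. Consider the programme

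$$\text{maximize } G(\theta)\quad\text{subject to}\quad\theta\cdot v\le r\ \text{ for all }(v,r)\in\Pi. \tag{2}$$

We use the Mecke formula [11, Chapter 4]. It states that for a Poisson process with intensity $\Lambda$ and measurable $\phi\ge0$,

$$\Big\langle\sum_{x_1,\dots,x_k\in\Pi\ \mathrm{distinct}}\phi(x_1,\dots,x_k,\Pi)\Big\rangle=\int\big\langle\phi(x_1,\dots,x_k,\Pi\cup\{x_1,\dots,x_k\})\big\rangle\,d\Lambda^k.$$

**Lemma 1.** *Let $\mu$ be admissible. Almost surely (2) has a unique solution $\Theta$, and exactly $d+1$ constraints $(v_i,r_i)$, $i=0,\dots,d$, are tight. Their vectors are linearly independent, and $c=\sum\alpha_iv_i$ with all $\alpha_i>0$. If they are listed in random order, $(\Theta,v_0,\dots,v_d)$ has density*

$$p=\frac{|\det(v_0,\dots,v_d)|}{(d+1)!}\,I_{\{\alpha_i>0,\ \theta\cdot v_i>0\ \text{for all } i\}}\,\exp(-V(\theta)) \tag{3}$$

*with respect to $d\theta\,d\mu^{d+1}$. The variable $V(\Theta)$ has the Gamma$(d+1,1)$ distribution and is independent of $\Theta/V(\Theta)$. All moments of $|\Theta|$ are finite.*

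*Proof.* The feasible $\theta$ with $G(\theta)\ge0$ form a closed convex set containing $0$. If this set were unbounded, it would contain a ray, whose direction $\theta$ satisfies $\theta\cdot v\le0$ for every point of $\Pi$. The vectors of $\Pi$ are almost surely dense in the support of $\mu$, so $V(\theta)=0$, contrary to (b). The set is thus compact, and a maximizer exists.

By (a), for each $K$ only finitely many points have $r\le K|v|$. Near the maximizer, (2) is therefore a finite linear programme. By duality and Carathéodory's theorem, $c$ is a positive combination of linearly independent vectors of tight constraints. By (c), there are $d+1$ of them.

Conversely, suppose that $d+1$ such constraints are tight at a feasible $\theta$. Every feasible $\theta'$ satisfies

$$G(\theta')=\sum\alpha_i\,\theta'\cdot v_i\le\sum\alpha_ir_i=G(\theta), \tag{4}$$

with equality only for $\theta'=\theta$. So $\theta$ is the unique solution. Since the depths have continuous intensity, almost surely no further constraint is tight.

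Now apply the Mecke formula and change variables by $r_i=\theta\cdot v_i$. The Jacobian is $|\det(v_0,\dots,v_d)|$, and a fixed $\theta$ is feasible with probability $\exp(-V(\theta))$. This gives (3).

The factor in front of the exponential in (3) is unchanged when $\theta$ is multiplied by a positive number, and $V$ is positively homogeneous. Polar coordinates give the Gamma law and the independence. By (b) and compactness, $|\theta|/V(\theta)$ is bounded on $\{G\ge0\}\setminus\{0\}$, which gives the moments. ∎

We call the tight constraints *support points* and the $\alpha_i$ their *multipliers*. The Gamma law is an instance of a known phenomenon [2, 12]. However, $V$ counts all violations of the margin, whereas the error $R$ counts only some of them.

**Lemma 2.** *For the machine with ratio $\rho$, the variable $t\epsilon(t)$ converges to $R(\Theta)/2$ in distribution and in all moments. The same is true if the ratio depends on the samples and tends to $\rho$ in probability.*

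*Proof.* Let $E_t$ be the event that there is a $\theta$ with $G=G(\theta)>0$ and the following properties. All samples satisfy $tr\ge\theta\cdot v$. Equality holds for exactly $d+1$ of them, whose vectors are linearly independent and satisfy

$$\sum_i\alpha_i^tv_i=\Big(1,\,1,\,-\frac{Gb}{t^2+|b|^2}\Big)\quad\text{with all }\alpha_i^t>0.$$

On $E_t$, let $P_\sigma$ be the convex combination of the tight samples of class $\sigma$ with weights $\alpha_i^t$. The points $P_\pm$ lie on the two faces of the slab (1), and hence

$$P_+-P_-=\frac{G}{t^2+|b|^2}\,(-b,t).$$

This vector is normal to the slab, so the width is $|P_+-P_-|$. No separating slab can be wider. Thus (1) is the SVM slab, and its parameter $\theta=\theta_t$ is unique.

List the tight samples in random order, and let $k_\sigma$ of them have class $\sigma$. On $E_t$, the variables $(\theta_t,(\sigma_i,u_i)_i)$ have the sub-probability density

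$$p_t=\frac{|\det(v_0,\dots,v_d)|}{(d+1)!}\,I_{\{G>0,\ \alpha_i^t>0,\ \theta\cdot v_i>0\ \text{for all } i\}}\prod_if_{\sigma_i}\Big(u_i,\frac{\theta\cdot v_i}{t}\Big)\prod_\sigma\frac{t!\,(1-q_\sigma)^{t-k_\sigma}}{(t-k_\sigma)!\,t^{k_\sigma}},$$

where $q_\sigma$ is the probability that a point of class $\sigma$ has $tr<\theta\cdot v$. By (H1) and dominated convergence, $t(q_++q_-)\to V(\theta)$. Also $\alpha_i^t\to\alpha_i$. Therefore $\liminf p_t\ge p_\infty:=p\prod_ig_{\sigma_i}(u_i)$ almost everywhere. Since $\int p_t\le1=\int p_\infty$ by Lemma 1,

$$\int|p_t-p_\infty|\le2\int(p_\infty-p_t)^+\to0.$$

It follows that $P(E_t)\to1$ and that $\theta_t$ converges in law to $\Theta$.

On $E_t$, the quantity $2t\epsilon(t)$ is the value at $\theta_t$ of

$$\sum_\sigma\int\!\!\int_0^{(\theta\cdot v-\rho_\sigma G(\theta))^+}f_\sigma(u,s/t)\,ds\,du.$$

By (H1), this function tends to $R(\theta)$ locally uniformly in $(\theta,\rho)$. Convergence in distribution follows.

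For the moments we use a standard counting argument from sample compression (compare [16]). Group the samples into pairs, one from each class. By Carathéodory's theorem, applied to the nearest points of the two convex hulls, any set $S$ of pairs has a subset $B(S)$ of at most $2d+2$ pairs with the same SVM slab.

Take $|S|=t+k$. Call a $k$-subset $K$ *bad* if each pair in $K$ contains a point that is not on its own side of the slab of $S\setminus K$. If $K$ is bad and $K'\subsetneq K$, then $K\setminus K'$ meets $B(S\setminus K')$, since otherwise $S\setminus K$ and $S\setminus K'$ would have the same slab. Choosing the elements of $K$ one at a time, we find at most $(2d+2)^k$ bad sets.

A fresh pair violates the learned slab with conditional probability at least $\epsilon(t)$. By exchangeability,

$$\langle\epsilon^k(t)\rangle\le(2d+2)^k\Big/\binom{t+k}{k}\le\frac{k!\,(2d+2)^k}{t^k}$$

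for every $k$. All powers of $t\epsilon(t)$ are thus uniformly integrable. ∎

Taking $\rho_\pm=1/2$, we arrive at our first conclusion.

**Theorem 1.** *For the SVM in any dimension, $t\epsilon(t)$ converges in distribution to $R(\Theta)/2$. With $p$ given by (3),*

$$\lim_{t\to\infty}t^k\langle\epsilon^k(t)\rangle=2^{-k}\int R(\theta)^k\,p\;d\theta\,d\mu^{d+1},\qquad k=1,2,\dots$$

For $d=1$ and $g_\pm=1$, the coordinates of $\Theta$ are independent standard exponential variables and $R=|a_+-a_-|/2$. We recover the mean $1/(4t)$ and the variance $1/(16t^2)$ of [5].

Write $C_\rho=\langle R(\Theta)\rangle/2$, and write $C$ for its value when $\rho_\pm=1/2$. The integral in Theorem 1 does not readily show how these constants depend on the inputs. The next lemma does.

**Lemma 3.** *For every admissible $\mu$,*

$$2C_\rho=\Big\langle\sum_{i=0}^d(1-\rho_{\sigma_i}\alpha_i)\,I_{\{r_i>\rho_{\sigma_i}G(\Theta)\}}\Big\rangle. \tag{5}$$

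*Proof.* Fix $\Pi$ and a vector $v$ of class $\sigma$, and put $T=\Theta\cdot v$. For $r>0$, let $\gamma(r)$ be the optimal value of (2) after the point $(v,r)$ is added. The function $\gamma$ is concave and nonnegative, and it equals $G(\Theta)$ for $r\ge T$. By the Mecke formula, the enlarged process has the almost sure properties of Lemma 1 for almost every $(\Pi,v,r)$.

If $r>T$, the solution is unchanged and the new point is not a support point. If $r<T$, it must be one: otherwise (4) would show that the new solution is $\Theta$, which violates the new constraint.

For $r<T$, let $\alpha(r)$ be the multiplier of the new point. The inequality in (4) gives

$$\gamma(r')\le\gamma(r)+\alpha(r)(r'-r)\qquad\text{for all }r'>0.$$

Hence $\gamma'(r)=\alpha(r)$ for almost every $r\in(0,T)$. The function $(r-\rho_\sigma\gamma(r))^+$ is convex and tends to $0$ as $r\downarrow0$. Integrating its derivative, we obtain

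$$\big(T-\rho_\sigma G(\Theta)\big)^+=\int_0^{T^+}(1-\rho_\sigma\alpha(r))\,I_{\{r>\rho_\sigma\gamma(r)\}}\,dr,$$

where both sides vanish if $T\le0$.

Integrate over $\mu(dv)$ and take expectations. The left side becomes $\langle R(\Theta)\rangle$. The integrand on the right is the contribution of the added point to the sum in (5) for the enlarged process. The Mecke formula completes the proof. ∎

We now examine the sum in (5). Put

$$w_i=1-\rho_{\sigma_i}\alpha_i,\qquad J=\{i:r_i>\rho_{\sigma_i}G(\Theta)\},\qquad\rho_*=\min(\rho_+,\rho_-).$$

The first two coordinates of $c=\sum\alpha_iv_i$ show that the multipliers of each class sum to one. Together with $G(\Theta)=\sum\alpha_ir_i$, this gives

$$w_i\ge\rho_*,\qquad\sum_iw_i=d,\qquad\sum_i\alpha_i\big(r_i-\rho_{\sigma_i}G(\Theta)\big)=0. \tag{6}$$

Since $v_i$ is not a multiple of $c$, (3) shows that almost surely no term of the last sum vanishes. So both $J$ and its complement are nonempty, and

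$$\frac{\rho_*}{2}\le C_\rho\le\frac{d-\rho_*}{2}. \tag{7}$$

For $d\ge2$ both inequalities are strict. Given the $v_i$, the depths have a positive density on $(0,\infty)^{d+1}$. Take $r_i=\rho_{\sigma_i}+s_i$, with small nonzero $s_i$ satisfying $\sum\alpha_is_i=0$. Then $G=1$ and $J=\{i:s_i>0\}$, and $J$ is unchanged by small perturbations of the depths. Every nonempty proper subset therefore occurs as $J$ with positive probability. Subsets of size $2$ make the lower bound strict, and subsets of size $d-1$ make the upper bound strict.

We have proved the following.

**Theorem 2.** *The mean generalization error of the SVM is $\langle\epsilon(t)\rangle=(C+o(1))/t$, where*

$$C=\frac14\Big\langle\sum_{i=0}^d(2-\alpha_i)\,I_{\{r_i>G(\Theta)/2\}}\Big\rangle,\qquad\frac14\le C\le\frac{2d-1}{4}.$$

*Both inequalities are strict when $d\ge2$.*

In words, a support vector contributes when its distance from the target hyperplane exceeds half the width of the slab. On a line exactly one of the two support vectors does so, and its multiplier is one. This is why the value $1/4$ does not depend on the densities. For comparison, the leave-one-out bound with $n=2t$ corresponds to the constant $(2d+2)/4$.

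## 4 Generalization Error: Symmetric Cases

In this section we consider the SVM with $g_+=g_-$, and write $\nu=g_\pm(u)du$. Put $m=G(\theta)/2$ and $h(u)=(a_+-a_-)/2+b\cdot u$. Then $\theta\cdot v=m+\sigma h(u)$, and for $m\ge0$,

$$R=\int|h|\,d\nu,\qquad V=\int\big(m+\max(m,|h|)\big)\,d\nu. \tag{8}$$

**Theorem 3.** *For symmetric inputs, $C\ge d/(2\pi e)$. The supremum of $C$ over symmetric inputs is $(2d-1)/4$, even if we require $f_+=f_-$.*

*Proof.* For the lower bound we may assume that $\nu$ has mass one, since multiplying $\mu$ by a constant only rescales the depths. Write $\bar u=(1,u)$ and identify $h$ with a vector of $\mathbb R^d$.

In the coordinates $(m,h)$, the Jacobian in (3) is the absolute determinant with rows $(\sigma_i,\bar u_i)$. It is at most the sum of the $d+1$ absolute minors formed from the $\bar u_i$. The numbers $\sigma_i\alpha_i$ form an affine dependence of the $u_i$, which is almost surely unique up to a factor. Hence at most two sign patterns contribute. Using $V\ge2m$ and integrating over $m>0$, we see that the density of $h$ is at most

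$$M=\frac1{d!}\int|\det(\bar u_1,\dots,\bar u_d)|\,d\nu^d.$$

Let $K=\{h:\int|h|\,d\nu\le1\}$. We use two facts from convex geometry [13]. The polar body $K^\circ$ is the zonoid with support function $\int|h\cdot\bar u|\,d\nu$, and its volume is $2^dM$. The Blaschke–Santaló inequality states that $\mathrm{vol}(K)\,\mathrm{vol}(K^\circ)\le\kappa_d^2$ for an origin-symmetric convex body, where $\kappa_d$ is the volume of the unit ball.

Stirling's formula gives $\kappa_d^2\le(2\pi e/d)^d/(\pi d)$. Therefore

$$P(R\le s)\le M\,\mathrm{vol}(K)\,s^d\le(s/s_0)^d,\qquad s_0=\frac{d}{\pi e}(\pi d)^{1/d}.$$

It follows that $2C=\langle R\rangle\ge s_0d/(d+1)\ge d/(\pi e)$, because $\pi d\ge(1+1/d)^d$.

For the supremum we may assume $d\ge2$. Take $\nu=\nu_\eta+\delta\nu_1$, where $0<\delta<1$ and $\nu_\eta$ is the uniform probability on the ball of radius $\eta$ about $0$. If $g$ is the density of $\nu$, this is realized by $f_\pm(u,r)=g(u)I_{\{r<1/(1+\delta)\}}$. By Lemma 1 and (8),

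$$2C=d+1-\langle W\rangle,\qquad W=V-R=\int\big(m+(m-|h|)^+\big)\,d\nu.$$

Call the points of $\Pi$ arising from $\nu_\eta$ heavy, and the others light. Couple all values of $\eta$ by scaling the $u$-coordinates of the heavy points. The optimal value $G_0$ for the heavy points alone does not depend on $\eta$ or $\delta$, as one sees by rescaling $b$. It has finite moments, and $W\le2G_0$. By the proof of Lemma 1, the light points confine $\Theta$ to a random compact set that does not depend on $\eta$.

Let $x$ and $y$ be the least depths of heavy points in the classes $+$ and $-$. They are independent standard exponential variables. Let $H$ be the event that they are the least depths among all points of their classes, so that $P(H)=(1+\delta)^{-2}$. On $H$ the vector $(x,y,0)$ is feasible, and the solution satisfies

$$a_++a_-\ge x+y,\qquad a_+\le x+\eta|b|,\qquad a_-\le y+\eta|b|.$$

Thus $(a_+,a_-)\to(x,y)$ as $\eta\to0$, and on $H$,

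$$\limsup_{\eta\to0}W\le\frac{x+y}{2}+\min(x,y)+\delta G_0.$$

The reverse Fatou lemma gives

$$\limsup_{\eta\to0}\langle W\rangle\le\frac32+\delta\langle G_0\rangle+2\langle G_0I_{H^c}\rangle.$$

The right side tends to $3/2$ as $\delta\to0$. Hence $\sup C\ge(2d-1)/4$, and Theorem 2 gives equality. ∎

For particular inputs the constant can be evaluated. The planar counterpart of the model in [5] is the following.

**Theorem 4.** *If the two classes are uniform on $[0,1]\times[0,1]$ and $[0,1]\times[-1,0]$, then*

$$C=\frac18-\frac{41\pi}{96}+\frac{7+\pi}{4}\ln2\approx0.5407.$$

*Proof.* Order the support points so that $u_0<u_1<u_2$. The multipliers are positive exactly when the classes alternate. By symmetry we may take the classes $(+,-,+)$ and $b>0$, and multiply by $4$. The determinant in (3) is then $u_2-u_0$ in absolute value.

Substitute $a_+=b(x-1)$ and $a_-=by$, so that $d\theta=b^2\,db\,dx\,dy$. The depths are positive when $u_0>1-x$ and $u_1<y$. This requires $x,y>0$ and $x+y>1$. We have $V=b(\psi(x)+\psi(y))$ and $R=bN(y-x)$, where

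$$\psi(x)=\begin{cases}x^2/2,&x\le1,\\x-1/2,&x>1,\end{cases}\qquad N(s)=\begin{cases}(1+s^2)/4,&|s|\le1,\\|s|/2,&|s|>1.\end{cases}$$

Put $\bar x=\min(x,1)$ and $\ell=\bar x+\min(y,1)-1$. The integral of $u_2-u_0$ over the allowed triples is $\bar x\ell^2(3\bar x-2\ell)/12$. Integrating over $b$ gives

$$C=\iint_{x,y>0,\ x+y>1}\frac{\bar x\,\ell^2(3\bar x-2\ell)\,N(y-x)}{(\psi(x)+\psi(y))^4}\,dx\,dy.$$

The region $x,y>1$ contributes

$$\frac13\int_0^\infty\frac{N(s)}{(1+s)^3}\,ds=\frac1{24}+\frac{\ln2}{12}.$$

Below, $D=1+z^2$. In the two regions where exactly one variable is less than $1$, call that variable $z$ and integrate by parts in the other. Together they contribute

$$\frac16\int_0^1(z^4-2z^3+3z^2)\Big[\frac{4-8z}{D^3}+\frac{6-2z}{D^2}+\frac1D-\frac1{(1+z)^2}\Big]dz=-\frac7{12}+\frac\pi{24}+\ln2.$$

In the region $x,y<1$, symmetrize in $x,y$ and put $z=|y-x|/(x+y)$ and $s=1-1/(x+y)$. The contribution is

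$$16\int_0^1\frac1{D^4}\int_0^{(1-z)/2}s^2(3D-4s)\Big(1-s+\frac{z^2}{1-s}\Big)\,ds\,dz.$$

The inner integral equals

$$\frac{39-60z+805z^2-1320z^3-1095z^4+2036z^5-405z^6}{960}-z^2(3z^2-1)\ln\frac{1+z}{2}.$$

The polynomial contributes $2-53\pi/96$. For the logarithmic term, integrate by parts and use $\int_0^1\frac{\arctan z}{1+z}\,dz=\frac\pi8\ln2$. It contributes $-\frac43+\frac\pi{12}+\big(\frac23+\frac\pi4\big)\ln2$. Adding the four contributions proves the theorem. ∎

## 5 Generalization Error: Non-symmetric Cases

On a line, making the two classes different leaves the constant unchanged. In higher dimensions it can produce any value that Theorem 2 allows.

**Theorem 5.** *Let $d\ge2$. As the input densities vary subject to (H1) and (H2), the values of $\lim t\langle\epsilon(t)\rangle$ for the SVM form exactly the interval*

$$\Big(\frac14,\ \frac{2d-1}{4}\Big).$$

*Each value is attained by bounded densities with compact support.*

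*Proof.* We show, for any fixed ratio $\rho$, that $C_\rho$ takes every value strictly between the bounds in (7). Exchanging the classes if necessary, assume $\rho_+\ge\rho_-$.

Let $u_1,\dots,u_d$ be the vertices of a simplex in $\mathbb R^{d-1}$, all of class $-$. Let $u_0=\sum_{j\ge1}\beta_ju_j$ have class $+$, where $\beta_j>0$ and $\sum\beta_j=1$. Give $u_j$ the mass $\lambda_j>0$. The corresponding vectors form a basis and $c=v_0+\sum_{j\ge1}\beta_jv_j$, so this atomic measure is admissible.

The support points are the points of least depth at the $d+1$ atoms. With independent standard exponential variables $Y_j$,

$$r_j=Y_j/\lambda_j,\qquad G=r_0+\sum_{j\ge1}\beta_jr_j,\qquad w_0=1-\rho_+=\rho_*.$$

First let $\lambda_0\to0$ with the other parameters fixed. Then $P(J=\{0\})\to1$, and (5) gives $2C_\rho\to\rho_*$.

Next take $\lambda_0=1/\delta$ and $\lambda_1=1$, and take $\lambda_j=\delta$ and $\beta_j=\delta^2$ for $j\ge2$. As $\delta\to0$ we have $r_0\to0$, $G\to r_1$, and $r_j\to\infty$ for $j\ge2$. Hence $P(J=\{1,\dots,d\})\to1$ and $2C_\rho\to d-\rho_*$.

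To pass to densities, spread each atom uniformly over the ball of radius $\eta$ about it. For $\eta>0$ this gives bounded functions $g_\pm$, and (H2) holds at $u_0$. They arise from the probability densities

$$f_\sigma(u,r)=g_\sigma(u)\,I_{\{r<1/\int g_\sigma\}}.$$

We claim that $C_\rho$ is continuous in $(\lambda,\beta,\eta)$ for $\eta\ge0$. Write each position as $u_j+\eta\zeta$ with $\zeta$ in the unit ball. By (3), (5) and (6), the numbers $2C_\rho$ and $d-2C_\rho$ are integrals, against a fixed measure, of a product of masses times

$$p\sum_iw_iI_{\{\theta\cdot v_i>\rho_{\sigma_i}G(\theta)\}}\qquad\text{and}\qquad p\sum_iw_iI_{\{\theta\cdot v_i<\rho_{\sigma_i}G(\theta)\}},$$

respectively. Each summand is positive and continuous on an open set of parameters and zero elsewhere, so it is lower semicontinuous. By Fatou's lemma, both $2C_\rho$ and $d-2C_\rho$ are lower semicontinuous. This proves the claim.

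The parameters with $\eta>0$ form a connected set on which $C_\rho$ comes arbitrarily close to both bounds. It therefore takes every intermediate value. The endpoints were excluded in Section 3. ∎

In particular, non-symmetric inputs in any dimension can give an error constant arbitrarily close to that of a line. By Theorem 3, symmetric inputs in high dimension cannot.

## 6 Non-symmetric SVM

The non-symmetric SVM of [5] divides the slab in proportion to the distances of the two sample means from the SVM hyperplane. Suppose that the inputs have finite means, and let $\bar r_\sigma$ be the mean depth of class $\sigma$. By the proof of Lemma 2, the SVM hyperplane tends to the target in probability. The law of large numbers then shows that the ratio tends in probability to $\rho_\sigma=\bar r_\sigma/(\bar r_++\bar r_-)$. So this machine is covered by the following result.

**Theorem 6.** *If the ratio tends in probability to $\rho$, with $\rho_\pm>0$, then $t\langle\epsilon(t)\rangle\to C_\rho$, where $C_\rho$ is given by (5). For a fixed ratio, the infimum and supremum over input densities are*

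$$\inf C_\rho=\frac{\rho_*}{2},\qquad\sup C_\rho=\frac{d-\rho_*}{2}.$$

*In every dimension, the SVM is thus the only machine of fixed ratio with the smallest worst-case constant.*

*Proof.* The limit follows from Lemmas 2 and 3. For $d\ge2$, the extremes follow from (7) and the proof of Theorem 5. For $d=1$, the two depths are independent exponential variables with rates $g_\pm$, and (5) becomes

$$C_\rho=\frac12\cdot\frac{g_+\rho_+^2+g_-\rho_-^2}{g_+\rho_++g_-\rho_-}. \tag{9}$$

This is a weighted average of $\rho_+/2$ and $\rho_-/2$, and the positive weights can be chosen arbitrarily. ∎

For classes uniform on $[0,1]$ and $[-L,0]$, the ratio of means is $\rho_+=1/(1+L)$, and (9) gives $1/4$ again. The value $(1+1/L)/8$ in [5] belongs to a different threshold, in which one support vector is rescaled about the position of the target. A gain is nevertheless possible with another ratio: $\rho_+=1/(1+\sqrt L)$ gives $\sqrt L/(1+\sqrt L)^2$. Scaled machines on the line are studied further in [6].

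## 7 Discussion

Under (H1) and (H2), the limiting error of the SVM depends only on the values of the two densities along the target hyperplane. Its law is given by Theorem 1, and its mean is a weighted count of support vectors. That count explains why the constant is universal on a line and determines its whole range in higher dimensions. Some questions remain open.

- For symmetric inputs we have found the supremum of $C$, but only the order in $d$ of its infimum.
- Our limits are taken with the dimension and the densities fixed. We give no rate for the $o(1)$ term, and we do not claim that $(2d-1)/(4t)$ is a bound at finite $t$.
- Densities that vanish along the target hyperplane are not covered and require a different limiting process.

## References

1. Bousquet, O., Hanneke, S., Moran, S., and Zhivotovskiy, N. (2020) Proper learning, Helly number, and an optimal SVM bound. *Proc. Conference on Learning Theory*.
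2. Campi, M.C., and Garatti, S. (2008) The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.* **19** 1211–1230.
3. Deng, Z., Kammoun, A., and Thrampoulidis, C. (2019) A model of double descent for high-dimensional binary linear classification. arXiv:1911.05822.
4. Dietrich, R., Opper, M., and Sompolinsky, H. (1999) Statistical mechanics of support vector networks. *Phys. Rev. Lett.* **82** 2975–2978.
5. Feng, J. (2001) Non-symmetric support vector machines. *IWANN 2001*, LNCS **2084** 418–426.
6. Feng, J., and Williams, P. (2001) The generalization error of the symmetric and scaled support vector machines. *IEEE Trans. Neural Networks* **12** 1255–1260.
7. Hanneke, S., and Kontorovich, A. (2026) Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845.
8. Ikeda, K., and Aoishi, T. (2005) An asymptotic statistical analysis of support vector machines with soft margins. *Neural Networks* **18** 251–259.
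9. Kammoun, A., and Alouini, M.-S. (2020) On the precise error analysis of support vector machines. arXiv:2003.12972.
10. Knight, K. (2001) Limiting distributions of linear programming estimators. *Extremes* **4** 87–103.
11. Last, G., and Penrose, M. (2017) *Lectures on the Poisson Process*. Cambridge University Press.
12. Møller, J., and Zuyev, S. (1996) Gamma-type results and other related properties of Poisson processes. *Adv. Appl. Probab.* **28** 662–673.
13. Schneider, R. (2014) *Convex Bodies: The Brunn–Minkowski Theory*, 2nd edition. Cambridge University Press.
14. Smith, R.L. (1994) Nonregular regression. *Biometrika* **81** 173–183.
15. Vapnik, V. (1998) *Statistical Learning Theory*. Wiley.
16. Zhivotovskiy, N. (2017) Optimal learning via local entropies and sample compression. arXiv:1706.01124.
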